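\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\age}{\mathrm{age}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Age}{\mathrm{Age}^*}
\newcommand{\Err}{\mathrm{Err}^*}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sweep}{\textsc{Sweep}}

\begin{document}

\title{A Critical Rate of Change for Active Learning\\ in Time-Varying MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how quickly an unknown Markov decision process may change before an agent moving through it becomes unable to keep its model up to date. Suppose that there are $n$ states and $m$ actions, that the diameter is at most $D$ at every time, and that each transition probability changes by at most $\eps$ per step. We prove that worst-case learning undergoes an abrupt transition at $\eps_c=1/(D^2n^2m)$, up to logarithmic factors. Below this rate, a policy that knows neither $D$ nor $\eps$ revisits all state-action pairs every $\tilde O(Dnm)$ steps and permits estimation of the current model with error $\tilde O((\eps Dnm)^{1/3})$. Both bounds are optimal. Above this rate, every policy leaves some state unvisited for periods exponential in $\min(n,D)$, and the optimal error jumps from $\tilde O((Dn)^{-1/3})$ to a constant. Control collapses as well: an agent who knows the current model can earn average reward $1/2$, while a learning agent earns an exponentially small amount. These results solve, in the minimax sense, the optimal learning problem posed by Ornik and Topcu.
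\end{abstract}

\section{Introduction}

An autonomous agent on a long mission cannot learn its environment once and for all. If the dynamics drift, every observation eventually becomes outdated, and the agent has to return and observe again. \citet{OT21} formalized this situation for time-varying Markov decision processes (TVMDPs) with a bounded rate of change. The first problem they pose is one of \emph{optimal learning}: to choose actions, during a single system run, so that the uncertainty about the current transition probabilities stays as small as possible. They propose an estimator, a measure of uncertainty, and a policy, and they point out that the policy is a heuristic with no guarantees.

It is tempting to regard this problem as one of statistics alone. Balancing sampling error against drift gives an error proportional to the cube root of the rate of change, which suggests that learning deteriorates gradually as the environment speeds up. That reasoning overlooks a circularity. To refresh a part of its model the agent has to travel there, and to travel it needs a fresh model. An outdated estimate in one place may therefore cut off the supply of observations from another.

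This paper shows that the circularity produces a critical rate of change, and locates that rate up to logarithmic factors. Below it, an agent with no prior knowledge patrols the environment essentially as fast, in the worst case, as an agent who knows the model. Slightly above it, the worst-case time between visits is exponential for every policy, as it is for blind guessing. This happens although the environment at every fixed time is learnable in polynomial time.

The closest work on exploration assumes time-invariant dynamics. \citet{TPVL21} visit all state-action pairs of an unknown MDP with $n$ states, $m$ actions and diameter $D$ in $\tilde O(D^{3/2}n^2m)$ steps. The recent average-reward regret bounds of \citet{ZZC26} also contain a term proportional to $n^2m$. In a TVMDP the cost of initial exploration is paid again and again, so such terms determine how much drift can be tolerated. To reach the critical rate we need, and prove, a bound of $\tilde O(Dnm)$ that is robust to drift. Other related frameworks include the following:
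\begin{itemize}
\item Regret minimization under drift \citep{OGA19,CSZ20,WL21,Mao21}. The undiscounted lower bound of \citet{Mao21} becomes linear in time at the scale of our critical rate, when change is measured in total variation. Linear regret says that a constant part of the reward is lost. It does not say that any state becomes hard to reach or that estimation fails.
\item Active estimation in time-invariant MDPs \citep{TL19,GMJ26}, where observations never expire, and estimation of a drifting distribution \citep{MU23}, where observations arrive without any need to travel.
\item Navigation under abrupt changes \citep{GOAS19}, where the cost of exploration is bounded in terms of the number of changes.
\item Adversarial transition probabilities \citep{Tian21,Wang26} and random walks on evolving graphs \citep{AKL08}. Exponential lower bounds are known in both settings, but they rely on dynamics that change by a constant amount between consecutive episodes or steps.
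\end{itemize}

The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:problem} states optimal learning as a minimax problem.
\item Section~\ref{sec:main} presents its solution, Theorem~\ref{thm:main}.
\item Section~\ref{sec:policy} treats slow change.
\begin{itemize}
\item Proposition~\ref{prop:sweep} bounds the time needed to cover an unknown, slightly perturbed MDP.
\item Theorem~\ref{thm:upper} converts this bound into guarantees for an infinite run, and Proposition~\ref{prop:lower} shows that they are optimal.
\end{itemize}
\item Section~\ref{sec:collapse} treats faster change.
\begin{itemize}
\item Theorem~\ref{thm:hard} gives the exponential lower bound, and Corollary~\ref{cor:control} applies it to control.
\item Proposition~\ref{prop:blind} shows that its exponent is optimal up to a factor of order $\log m$.
\end{itemize}
\item The longer proofs are collected in Appendix~\ref{sec:proofs}.
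\end{itemize}

\noindent\textit{Notation.} Symbols $c$ and $C$ denote positive absolute constants, whose values may differ between occurrences. Notation $\tilde O$ hides powers of logarithms of the parameters. For a distribution $p$ and a function $f$ on the same finite set, $pf$ is the mean of $f$ under $p$. The total variation distance is half of the $\ell_1$ distance. We write $y_+=\max(y,0)$ and $\mathrm{osc}(f)=\max f-\min f$.

\section{Problem Statement}
\label{sec:problem}

A TVMDP consists of a finite state space $S$, a finite action set $A$, an initial state $s_0$, and transition probabilities $P(s,a,s',t)$ for $t=0,1,\ldots$. An agent who takes action $a_t$ at state $s_t$ \emph{uses} the pair $x_t=(s_t,a_t)$ and moves to a state drawn from $P(s_t,a_t,\cdot,t)$. The \emph{snapshot} at time $t$ is the time-invariant MDP with transition probabilities $P(\cdot,\cdot,\cdot,t)$. Its \emph{diameter} is the maximum, over states $s$ and $s'$, of the least expected time needed to reach $s'$ from $s$ \citep{JOA10}.

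Fix integers $n,m,D\geq2$ and a number $\eps\in(0,1]$. Let $\mathfrak M(n,m,D,\eps)$ be the class of TVMDPs with $|S|\leq n$ and $|A|\leq m$ whose snapshots all have diameter at most $D$ and which satisfy
\begin{equation}
\label{eq:drift}
|P(s,a,s',t+1)-P(s,a,s',t)|\leq\eps\qquad\text{for all }s,a,s',t.
\end{equation}
Condition \eqref{eq:drift} is the one used by \citet{OT21}. The bound on the diameter excludes states that are hard to reach even with full knowledge.

An \emph{agent} chooses an action $a_t$ and an estimate $\tilde P(\cdot,\cdot,\cdot,t)$, with entries in $[0,1]$, from its observations up to time $t$. It may randomize, and it may know $S$, $A$, $n$, $m$, $D$ and $\eps$. The TVMDP is fixed before the run and does not react to the agent.

We quantify uncertainty in two ways. The \emph{error} is
\[
\err_t=\max_{s,a,s'}|\tilde P(s,a,s',t)-P(s,a,s',t)|.
\]
The \emph{age} of the agent's information, $\age_t$, is the least $W\leq t$ such that every pair appears among $x_{t-W},\ldots,x_{t-1}$. If there is no such $W$, we set $\age_t=t+1$.

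\begin{problem}[Minimax learning in TVMDPs]
\label{prob}
Determine
\[
\Err=\inf_{\mathrm{agents}}\ \sup_{\mathfrak M(n,m,D,\eps)}\ \limsup_{t\to\infty}\EE[\err_t],
\qquad
\Age=\inf_{\mathrm{agents}}\ \sup_{\mathfrak M(n,m,D,\eps)}\ \limsup_{t\to\infty}\EE[\age_t],
\]
and find an agent that attains them.
\end{problem}

The age measures performance in a patrolling task. It is also connected to the uncertainty measure of \citet{OT21}, which is at least the diameter of the set of maximum likelihood estimates under \eqref{eq:drift}. If a pair has not been used in the last $\lceil1/\eps\rceil$ steps, its estimate can be moved linearly to any distribution during that time without affecting the likelihood. Their measure then takes its largest possible value.

\section{Critical Rate of Change}
\label{sec:main}

Throughout the paper, let
\[
\eps_c=\frac1{D^2n^2m},\qquad \Lambda=\log_2(Dnm),\qquad \mu=\min(n,D).
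\]

\begin{theorem}
\label{thm:main}
There exist absolute constants $c,C>0$ such that the following holds whenever $\mu\geq C\Lambda$.
\begin{enumerate}[(i)]
\item If $\eps\leq c\,\eps_c/\Lambda^7$, then
\begin{gather*}
c\,Dnm\leq\Age\leq C\,Dnm\,\Lambda^9,\\
c\,(\eps Dnm)^{1/3}\leq\Err\leq C\,(\eps Dnm)^{1/3}\log^4(1/\eps).
\end{gather*}
\item If $\eps\geq C\,\eps_c\Lambda^3$, then
\[
\Age\geq2^{c\mu}\qquad\text{and}\qquad\Err\geq1/5.
\]
If in addition $\eps\leq1/(9D^2n)$, then $\Age\leq m^{C\mu}$.
\end{enumerate}
\end{theorem}

At the upper end of regime (i), the error is $\tilde O((Dn)^{-1/3})$. A polylogarithmic increase in $\eps$ raises it to at least $1/5$, whereas an agent who ignores all observations and reports $1/2$ for every entry has error at most $1/2$. The cube-root law thus breaks down long before it predicts a large error.

The value $\eps_c$ has a simple interpretation. In an MDP of diameter $D$, progress may depend on an event of probability about $1/D$, and finding the pair that produces this event takes about $Dnm$ steps. Condition \eqref{eq:drift} allows probability of order $n\eps$ to be moved per step, so the event may disappear within about $1/(Dn\eps)$ steps. The two times agree at $\eps=\eps_c$.

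\begin{proof}[Proof of Theorem~\ref{thm:main}]
We combine the results of the next two sections. Part (i) follows from Theorem~\ref{thm:upper} with $\delta=n\eps/2$ and from Proposition~\ref{prop:lower}. The last claim of (ii) is Proposition~\ref{prop:blind}.

For the other claims of (ii), fix an agent and take the random TVMDP of Theorem~\ref{thm:hard}, with its constant $c$. Let $W=\lfloor2^{c\mu-1}\rfloor$. A goal state is visited during any given $W$ steps with probability at most $1/2$. Hence $\EE[\min(\age_t,W)]\geq W/2$ for $t\geq W$. We also have $\EE[\err_t]\geq1/5$. These expectations include the draw of the TVMDP. Both variables are bounded, so the reverse Fatou lemma transfers the bounds to the average over TVMDPs of the upper limits in Problem~\ref{prob}, and therefore to their suprema.
\end{proof}

\section{Learning Policy Design}
\label{sec:policy}

We first design a procedure that uses every pair once, and then repeat it over an infinite run.

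\subsection{Covering an Unknown MDP}

Procedure $\Sweep(H)$ takes a positive integer $H$, which is a guess of the diameter. It runs for $T$ steps, where $T$ is the least power of two such that
\begin{equation}
\label{eq:T}
T\geq10^6HnmL^6,\qquad L=\log_2(2T).
\end{equation}
By minimality, $T\leq2\cdot10^6HnmL^6$, and hence $L\leq C\log_2(Hnm)$. We number the steps of the procedure by $t=1,\ldots,T$ and ignore all earlier observations. Let $N_t(x)$ be the number of uses of pair $x$ before step $t$, and let $\hat P^i_x$ be the empirical distribution of the outcomes of its first $i$ uses.

The procedure maintains a function $V:S\to\{0,\ldots,5H\}$, initially zero, which estimates the time needed to reach an unused pair. Let $\beta=75HL$. At step $t$, action $a$ is \emph{promising} at $s$ if the pair $x=(s,a)$ satisfies $N_t(x)=0$ or
\begin{equation}
\label{eq:promising}
V(s)\geq1+\hat P_x^{N_t(x)}V-\frac{\beta}{N_t(x)}.
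\end{equation}
Step $t$ consists of two operations.
\begin{enumerate}[1)]
\item While some state $s$ has $V(s)<5H$ and no promising action, increase $V(s)$ by one. Denote the resulting function by $V_t$.
\item Take a promising action at $s_t$, or any action if there is none.
\end{enumerate}
There are at most $5Hn$ increments in total, so the procedure runs in polynomial time.

\begin{proposition}
\label{prop:sweep}
Let $(P_x)_{x\in S\times A}$ be a time-invariant MDP of diameter at most $H$. Assume that, throughout the run of $\Sweep(H)$, the true transition distribution of every pair $x$ is within total variation distance $\zeta=1/(480HL)$ of $P_x$. Then, from any initial state, $\Sweep(H)$ uses every pair with probability at least $3/4$.
\end{proposition}

Raising an optimistic cost-to-go in this way is the principle of real-time search \citep{Korf90,BBS95}. The bonus $\beta/N$ goes back to \citet{KN09}, and \citet{OT21} show that their uncertainty measure has this order in time-invariant MDPs. Our proof that such a bonus is large enough adapts the quasi-optimism of \citet{LO25}.

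The main difficulty is that $V_t$ depends on the samples in $\hat P$. Bounding $(\hat P_x-P_x)V$ for all $V$ and each $x$ separately loses a factor of $n$. We instead use concentration jointly over all pairs, as \citet{ZCLD24} do for layered episodic MDPs, and we apply it to increments of $V$, as in variance reduction \citep{SWWY18}. The additional step is to cut the increments into bands of height $2^j$. Since $V$ only increases, each band has a short description. A discrete analogue of Tanaka's formula bounds the variance accumulated in the band, and the two bounds balance at every height.

\subsection{Persistent Learning and Estimation}

The proposed policy operates in \emph{rounds}. A round ends, and the next one begins, as soon as every pair has been used since the start of the round. Within a round the agent goes through stages $r=0,1,\ldots$. In stage $r$, for each $j=0,\ldots,r$, it runs $\Sweep(2^j)$ a total of $2^{r-j}$ times. This schedule, a variant of the restart strategy of \citet{LSZ93}, depends on neither $D$ nor $\eps$.

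To estimate the distribution of pair $x$ at time $t$, let $N^W$ be the number of its uses in the last $W$ steps. Choose the integer $W\in[1,\min(t,1/\eps)]$ that minimizes
\begin{equation}
\label{eq:score}
\eps W+\sqrt{\Gamma/N^W},\qquad \Gamma=2\ln(nm/\eps),
\end{equation}
and report the empirical distribution of those $N^W$ outcomes. If no such window contains a use of $x$, report any distribution.

\begin{theorem}
\label{thm:upper}
Consider a TVMDP in $\mathfrak M(n,m,D,\eps)$ in which each distribution $P(s,a,\cdot,t)$ moves by at most $\delta$ per step in total variation, where $\eps\leq\delta\leq c/(D^2nm\Lambda^7)$. The above agent satisfies
\[
\EE[\age_t]\leq CDnm\Lambda^9\quad\text{for all }t,
\qquad
\EE[\err_t]\leq C(\eps Dnm)^{1/3}\log^4(1/\eps)\quad\text{for all }t\geq1/\eps.
\]
\end{theorem}

The following result shows that only the logarithmic factors can be improved.

\begin{proposition}
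\label{prop:lower}
If $\mu\geq C\Lambda$ and $\eps\leq1/(Dnm)$, then $\Age\geq cDnm$ and $\Err\geq c(\eps Dnm)^{1/3}$.
\end{proposition}

In the proof of Proposition~\ref{prop:lower}, the routes to all states are fixed and may be revealed to the agent. Below the critical rate, therefore, having to learn these routes costs only logarithmic factors in the worst case. We now turn to the regime in which the cost is exponential.

\section{Collapse of Learning and Control}
\label{sec:collapse}

\begin{theorem}
\label{thm:hard}
Let $\mu\geq C\Lambda$. There exist fixed sets $S$ and $A$, a nonempty set of goal states, and a random TVMDP on $S$ and $A$ with the following properties.
\begin{enumerate}[(a)]
\item Every realization belongs to $\mathfrak M(n,m,D,C\eps_c\Lambda^3)$, and its distributions move by at most $C\Lambda^2/(D^2nm)$ per step in total variation.
\item In every realization, an agent who is told the current snapshot can spend a long-run fraction of at least $1/2$ of its time at goal states.
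\item For every agent in the sense of Section~\ref{sec:problem} and every $t$, the probability that $s_t$ is a goal state is at most $2^{-c\mu}$.
\item For every such agent and every $t$, $\EE[\err_t]\geq1/5$.
\end{enumerate}
In (c) and (d), the probability and the expectation include the draw of the TVMDP.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:hard} also identify the critical rate when change is measured in total variation: it is $1/(D^2nm)$, up to logarithmic factors.

A classical combination lock \citep{KS96} with slowly changing keys does not suffice to prove Theorem~\ref{thm:hard}. An agent learns a deterministic lock of length $\mu$ in $O(\mu^2m)$ steps, far sooner than the keys can change. Our construction therefore places a \emph{barrier} in front of the lock. The barrier has logarithmically many levels, each of which contains many states. Transitions between levels are rare, so the keys of the barrier can change somewhat faster than they can be found. Because the levels are wide, luck does not help: the agent knows a substantial fraction of these keys only with exponentially small probability. Crossing the barrier is then only polynomially unlikely, but this is enough to deprive the agent of the experiments that it needs in order to learn the lock.

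We describe the construction for $m\geq1024$; the proof handles smaller $m$. The actions are \emph{home}, \emph{gamble}, and $q=m-2$ \emph{ordinary} actions $1,\ldots,q$. Let $\tau'=D^2n^2m$. Let $k$ be the least even integer with $(3/4)^{k/2}\leq1/(8\tau')$, and let $w$ be the largest power of two with $4(k+1)w\leq n$. Set
\begin{equation}
\label{eq:params}
\ell=\lfloor\mu/4\rfloor,\qquad p=\frac{8k}{D},\qquad N_0=\Big\lfloor\frac{kwq}{288}\Big\rfloor,\qquad \tau=\Big\lfloor\frac{N_0}{18p}\Big\rfloor.
\end{equation}

The state space consists of $k+1$ complete binary trees and a chain $z_1,\ldots,z_{\ell+1}$. Tree $j$ has root $\rho_j$ and a set $Y_j$ of $w$ leaves. The barrier is $Y_1\cup\dots\cup Y_k$, the lock is $\{z_1,\ldots,z_\ell\}$, the goal is $z^*=z_{\ell+1}$, and the initial state is $\rho_1$.

Barrier states have period $\tau_s=\tau$, and lock states have period $\tau_s=\tau'$. Each of these states has \emph{keys} $K_i(s)$, $i\in\mathbb Z$. All keys are independent and uniform over the ordinary actions. Let $\varphi$ be the continuous function that equals $1$ on $[0,1]$, equals $0$ outside $(-1,2)$, and is linear on $[-1,0]$ and on $[1,2]$. Define
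\[
\kappa_t(s,a)=\max_{i\in\mathbb Z}\ \varphi(t/\tau_s-i)\,\mathbf 1\{K_i(s)=a\}.
\]
With $i=\lfloor t/\tau_s\rfloor$, only the keys with indices $i-1$, $i$ and $i+1$ can contribute to $\kappa_t$. We call them \emph{active} at time $t$. The \emph{current} key $K_i(s)$ has $\kappa_t(s,K_i(s))=1$. Finally, let $\xi_t$ interpolate linearly between independent fair bits placed at the multiples of $\tau'$.

The transitions are as follows.
\begin{itemize}
\item Action home leads to $\rho_1$. At a state of $Y_j$ with $j\leq k$, action gamble leads to $\rho_{j+1}$ or $\rho_1$, each with probability $1/2$. Elsewhere it acts as home.
\item At an inner node of a tree, action $1$ leads to the left child, and the other ordinary actions lead to the right child.
\item At $s\in Y_j$ with $j\leq k$, an ordinary action $a$ leaves the agent in place with probability $1-p$. Otherwise a \emph{trial} occurs. The trial succeeds with probability $\kappa_t(s,a)$. A success leads to a uniformly random state of $Y_{j+1}$, and a failure to a uniformly random state of $Y_1$.
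\item At a state of $Y_{k+1}$, ordinary actions lead to $z_1$.
\item At $z_j$ with $j\leq\ell$, an ordinary action $a$ always causes a trial. It succeeds with probability $\kappa_t(z_j,a)$ and then leads to $z_{j+1}$. A failure leads to $\rho_1$.
\item At $z^*$, action $1$ leads to $\rho_1$ with probability $\xi_t$, and otherwise to the left child of $\rho_1$. The other ordinary actions lead to $\rho_1$ with probability $1/D$, and otherwise keep the agent at $z^*$.
\end{itemize}
The gamble is needed to keep the diameter small. One gamble gives access to any chosen state of the next level, but the agent cannot afford to gamble at every level.

The construction also bears on the second problem of \citet{OT21}, that of optimal control. Assigning reward $1$ to the goal states and $0$ to all others, and applying Fatou's lemma to property (c), gives the following.

\begin{corollary}
\label{cor:control}
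Let $\mu\geq C\Lambda$ and $\eps\geq C\eps_c\Lambda^3$. There exist $S$, $A$ and a known reward function $R:S\times A\to\{0,1\}$ such that, for every agent, some TVMDP in $\mathfrak M(n,m,D,\eps)$ satisfies
\[
\EE\Big[\liminf_{T\to\infty}\frac1T\sum_{t<T}R(s_t,a_t)\Big]\leq2^{-c\mu}.
\]
In the same TVMDP, an agent who is told the current snapshot can attain at least $1/2$.
\end{corollary}

The exponent $\min(n,D)$ cannot be substantially increased, as blind guessing shows.

\begin{proposition}
\label{prop:blind}
If $\mu\geq\Lambda$ and $\eps\leq1/(9D^2n)$, then $\Age\leq m^{C\mu}$.
\end{proposition}

\section{Conclusions}

This paper established that worst-case active learning in a TVMDP has two regimes, separated by the rate $\eps_c=1/(D^2n^2m)$:
\begin{itemize}
\item \emph{below the critical rate}, repeated exploration with a bonus of the form $\beta/N$ keeps the whole model as fresh and as accurate as possible, up to logarithmic factors;
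\item \emph{above the critical rate}, the agent may lose access to a part of the environment for exponentially long periods, whatever its estimator, policy and computational resources.
\end{itemize}

Several questions remain. The two regimes are separated by a factor of order $\Lambda^{10}$, and we do not know the behavior within that gap. The constants in \eqref{eq:T} were chosen to simplify the proof and are too large for practical use. Our upper bounds use empirical frequencies over adaptive windows, and say nothing about the accuracy of the maximum likelihood estimate of \citet{OT21}. We also did not study the optimal reward below the critical rate. Finally, the results concern the worst case. It would be valuable to identify structural properties of an environment, such as reversibility of motion, that rule out the collapse.

\appendix

\section{Proofs of Theoretical Results}
\label{sec:proofs}

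We begin with a version of Bernstein's inequality that tolerates drift. In the lemma and the subsequent proof we work in the setting of Proposition~\ref{prop:sweep}, and $\Var_x$ denotes the variance under $P_x$.

\begin{lemma}
\label{lem:bern}
Let $\lambda,y>0$. Let $g_t:S\to\mathbb R$ and $B_t$ be determined by the history up to and including the choice of $x_t$, with $\mathrm{osc}(g_t)\leq B_t\leq1/\lambda$. With probability at least $1-e^{-y}$,
\[
\sum_{t=1}^T\big(g_t(s_{t+1})-P_{x_t}g_t-\lambda\Var_{x_t}g_t-3\zeta B_t\big)\leq y/\lambda.
\]
\end{lemma}

\begin{proof}
The function $X=\lambda(g_t-P_{x_t}g_t)$ satisfies $|X|\leq1$, so $P_{x_t}e^X\leq1+\lambda^2\Var_{x_t}g_t$. Replacing $P_{x_t}$ by the true transition distribution changes the mean of $e^X$ by at most $\zeta\,\mathrm{osc}(e^X)\leq3\lambda\zeta B_t$. The exponentials of $\lambda$ times the partial sums thus form a supermartingale, and Markov's inequality gives the claim.
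\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
We define two events, each of probability at least $7/8$. We then show that, when both hold, the existence of a pair $(s^*,a^*)$ that stays unused for all $T$ steps leads to a contradiction.

\medskip\noindent\emph{Step 1: a promising action always exists.}
For a state $s^*$, let $h:S\to[0,H]$ be the least expected time to reach $s^*$ under $P$, and let $\pi$ be a deterministic stationary policy that attains it. For $s\neq s^*$ and $x=(s,\pi(s))$ we have $h(s)=1+P_xh$. Define $\Phi=5h-h^2/H$, which takes values in $[0,4H]$. The derivative of $y\mapsto5y-y^2/H$ lies in $[3,5]$ on $[0,H]$. Hence
\begin{equation}
\label{eq:Phi}
\Phi(s)-P_x\Phi\geq3+\frac{\Var_xh}{H}\geq3+\frac{\Var_x\Phi}{25H}.
\end{equation}
Apply Lemma~\ref{lem:bern} with $\lambda=1/(25H)$ and $y=3L$, taking $(g_t,B_t)=(\Phi,4H)$ at the first $i$ uses of a pair $x$ and $(0,0)$ at other times. There are at most $T^3$ choices of $(s^*,x,i)$, and $e^{-3L}\leq(2T)^{-3}$. With probability at least $7/8$, therefore, for all $s^*$, $x$ and $1\leq i\leq N_{T+1}(x)$,
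\begin{equation}
\label{eq:first}
(\hat P^i_x-P_x)\Phi\leq\frac{\Var_x\Phi}{25H}+1+\frac\beta i .
\end{equation}
Here we used $12H\zeta\leq1$. This is the first event.

Assume from now on that it holds and that $(s^*,a^*)$ stays unused. We claim that $V<\Phi+1$ throughout the run. This is true initially, and $V(s^*)$ is never increased. If $V(s)$ is about to be increased, then $\pi(s)$ is not promising at $s$. With $x=(s,\pi(s))$ and $i=N_t(x)\geq1$, the induction hypothesis, \eqref{eq:Phi} and \eqref{eq:first} give
\[
V(s)<1+\hat P^i_xV-\beta/i<2+\hat P^i_x\Phi-\beta/i\leq\Phi(s).
\]
The claim follows. In particular, $V$ stays below $5H$, so the action taken at every step is promising.

\medskip\noindent\emph{Step 2: decomposition into bands.}
Extend the nondecreasing sequence $V_1,\ldots,V_T$ by setting $V_u\equiv5H$ for $u>T$. For $0\leq k\leq L$ and $1\leq t\leq T$, let
\[
u_k(t)=2^k\lceil t/2^k\rceil,\qquad V^k_t=V_{u_k(t)}.
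\]
Thus $V^0_t=V_t$ and $V^L_t\equiv5H$. For $k<L$, let $\Delta^k_t=V^{k+1}_t-V^k_t\geq0$. This function depends on $t$ only through the index $b=\lceil t/2^k\rceil$ of its \emph{block}, and it equals either $0$ or $V_{(b+1)2^k}-V_{b2^k}$. Hence
\begin{equation}
\label{eq:blocks}
\sum_{\text{blocks}}\Delta^k(s)\leq5H\qquad\text{for all }s\text{ and }k.
\end{equation}
For each $j\geq0$ with $2^j\leq5H$, define
\[
\chi_j(y)=\min\big((y-2^j+1)_+,\,2^j\big),\qquad f^{kj}_t=\chi_j\circ\Delta^k_t .
\]
There are at most $L$ such $j$. They satisfy $\sum_j2^j\leq10H$, and $\sum_j\chi_j(y)=y$ for $y\in[0,5H]$. Consequently,
\begin{equation}
\label{eq:decomp}
V^k_t=5H-\sum_{k'=k}^{L-1}\sum_jf^{k'j}_t .
\end{equation}

For an integer $y$, $\chi_j(y)>0$ requires $y\geq2^j$. By \eqref{eq:blocks}, the sequence $f^{kj}=(f^{kj}_t)_{t\leq T}$ therefore belongs to the deterministic class $\mathcal F_{kj}$ of sequences of functions $S\to\{0,\ldots,2^j\}$ that are constant in $t$ on blocks and are nonzero for at most $Q_j=\lfloor5Hn/2^j\rfloor$ block-state combinations. We have
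\[
|\mathcal F_{kj}|\leq(1+Tn2^j)^{Q_j}\leq(2T)^{2Q_j}.
\]

\medskip\noindent\emph{Step 3: concentration.}
Let $\theta=1/(260L^2)$ and $Z=30HnmL/\theta$. For each $k$, $j$ and $f\in\mathcal F_{kj}$, apply Lemma~\ref{lem:bern} with $\lambda=\theta2^{-j}$ and $y=(2Q_j+2nm+2)L$ to the following sequences:
\begin{itemize}
\item $g_t=\pm f_t$ and $g_t=\pm f_t^2/2^{j+1}$, with $B_t=2^j$;
\item for every assignment of a sign $\sigma_x$, a time $u_x\in\{1,\ldots,T\}$ and a count $i_x\in\{0,\ldots,T\}$ to each pair $x$, the sequence with $(g_t,B_t)=(\sigma_xf_{u_x},2^j)$ at the first $i_x$ uses of each $x$, and $(0,0)$ at other times.
\end{itemize}
For given $k$ and $j$ there are at most $(2T)^{2Q_j+2nm+1}$ such sequences in total. All the resulting inequalities thus hold with probability at least $1-L^2/(2T)\geq7/8$. This is the second event. Note that $y/\lambda\leq Z$.

On this event the inequalities apply in particular to $f=f^{kj}$, although $f^{kj}_t$ depends on the future. Define
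\[
v_{kj}=2^{-j}\sum_t\Var_{x_t}f^{kj}_t,\qquad
\cR=\theta\sum_{k,j}v_{kj}+\frac T{16}+4L^3Z,
\]
and observe that $\sum_{k,j}3\zeta2^jT\leq30HL\zeta T=T/16$. For a sequence $g=(g_t)$, let $M(g)=\sum_t\big(g_t(s_{t+1})-P_{x_t}g_t\big)$. The map $y\mapsto y^2/2^{j+1}$ is $1$-Lipschitz on $[0,2^j]$, so it does not increase variances. The first family of inequalities therefore gives
\begin{equation}
\label{eq:M}
\sum_{k,j}\Big(\big|M(f^{kj})\big|+\big|M\big((f^{kj})^2/2^{j+1}\big)\big|\Big)\leq2\cR .
\end{equation}
In the second family, choose for each $x$ the sign, the time and the count $i_x\leq N_{T+1}(x)$ that maximize its contribution to the sum. Call this contribution $\omega^{kj}_x$. It is nonnegative because $i_x=0$ is allowed. We obtain $\sum_x\omega^{kj}_x\leq Z$ and, for all $u\leq T$ and $1\leq i\leq N_{T+1}(x)$,
\begin{equation}
\label{eq:omega}
\big|(\hat P^i_x-P_x)f^{kj}_u\big|\leq\theta2^{-j}\Var_xf^{kj}_u+3\zeta2^j+\omega^{kj}_x/i .
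\end{equation}

Set $e_t=6H$ if $N_t(x_t)=0$. Otherwise, set
\[
e_t=\frac{\beta}{N_t(x_t)}+\sum_{k,j}\ \max_{N_t(x_t)\leq i\leq N_{T+1}(x_t)}\big|(\hat P^i_{x_t}-P_{x_t})f^{kj}_t\big| .
\]
Using \eqref{eq:omega} and $\sum_{i\leq T}1/i\leq L$, we get
\begin{equation}
\label{eq:E}
\sum_te_t\leq6Hnm+75HnmL^2+\theta\sum_{k,j}v_{kj}+\frac T{16}+L^3Z\leq\cR .
\end{equation}

\medskip\noindent\emph{Step 4: one-step decrements.}
For a sequence $g$, define $d_t(g)=g_t(s_t)-P_{x_t}g_t$. Then
\[
\sum_td_t(g)=M(g)+g_1(s_1)-g_T(s_{T+1})+\sum_{t\geq2}(g_t-g_{t-1})(s_t).
\]
Suppose that $g$ takes values in $[0,5H]$, that $\sum_t|g_t(s)-g_{t-1}(s)|\leq10H$ for every $s$, and that $|M(g)|\leq2\cR$. It follows that
\begin{equation}
\label{eq:tele}
\Big|\sum_td_t(g)\Big|\leq2\cR+15Hn\leq3\cR .
\end{equation}
By monotonicity, \eqref{eq:decomp} and \eqref{eq:M}, this bound applies to every $V^k$.

The action at step $t$ is promising, so \eqref{eq:promising} and \eqref{eq:decomp} give $d_t(V^0)\geq1-e_t$. When $N_t(x_t)=0$, the same inequality holds because $d_t(V^0)\geq-5H$. Together with \eqref{eq:E} and \eqref{eq:tele}, this yields
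\begin{equation}
\label{eq:TR}
T\leq4\cR,\qquad\sum_t|d_t(V^0)|\leq\sum_td_t(V^0)+2\sum_te_t\leq5\cR .
\end{equation}

We next claim that, for all $k$ and $t$,
\begin{equation}
\label{eq:future}
d_t(V^k)\leq|d_t(V^0)|+2+e_t .
\end{equation}
Let $u=u_k(t)$. If $u>T$, then $d_t(V^k)=0$. If $N_t(x_t)=0$, then $d_t(V^k)\leq5H\leq e_t$. If $V_u(s_t)=V_t(s_t)$, then $V_u\geq V_t$ implies $d_t(V^k)\leq d_t(V^0)$.

In the remaining case, consider the increment that brought $V(s_t)$ to the value $V_u(s_t)$. It took place at a step $u'\in(t,u]$. Just before it, $V\leq V_u$ and $a_t$ was not promising at $s_t$. With $i=N_{u'}(x_t)\geq N_t(x_t)$, we thus have $V_u(s_t)-1<1+\hat P^i_{x_t}V_u$. By \eqref{eq:decomp}, $d_t(V^k)\leq2+e_t$. This proves \eqref{eq:future}.

From \eqref{eq:E}, \eqref{eq:TR} and \eqref{eq:future} we obtain $\sum_t(d_t(V^k))_+\leq14\cR$. Since $|y|=2y_+-y$, bound \eqref{eq:tele} gives $\sum_t|d_t(V^k)|\leq31\cR$. Hence
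\begin{equation}
\label{eq:dDelta}
\sum_t|d_t(\Delta^k)|\leq62\cR\qquad\text{for all }k<L .
\end{equation}

\medskip\noindent\emph{Step 5: variance in a band.}
Fix $k$ and $j$, and let $\psi(y)=\int_0^y\chi_j$. Since $\chi_j$ is nondecreasing and $1$-Lipschitz,
\begin{equation}
\label{eq:tanaka}
\tfrac12\big(\chi_j(y')-\chi_j(y)\big)^2\leq\psi(y')-\psi(y)-\chi_j(y)(y'-y).
\end{equation}
Define
\[
g_t=2^{-j}\,\psi\circ\Delta^k_t=\frac{(f^{kj}_t)^2}{2^{j+1}}+\sum_{j'>j}f^{kj'}_t .
\]
This sequence is constant on blocks and satisfies $0\leq g_t\leq\Delta^k_t$. By \eqref{eq:blocks} and \eqref{eq:M}, bound \eqref{eq:tele} applies to it. In \eqref{eq:tanaka}, put $y=\Delta^k_t(s_t)$ and $y'=\Delta^k_t(s')$, and average over $s'\sim P_{x_t}$. The variance is at most the mean squared deviation from any constant, so
\[
\tfrac12\,2^{-j}\Var_{x_t}f^{kj}_t\leq-d_t(g)+|d_t(\Delta^k)| .
\]
Summing over $t$ and using \eqref{eq:tele} and \eqref{eq:dDelta} gives $v_{kj}\leq130\cR$.

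It follows that $\theta\sum_{k,j}v_{kj}\leq\cR/2$, and therefore $\cR\leq T/8+8L^3Z$. By \eqref{eq:TR}, $T\leq T/2+32L^3Z$. Thus
\[
T\leq64L^3Z=499200\,HnmL^6,
\]
which contradicts \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $H=2^{j^*}\in[D,2D)$. During one run of $\Sweep(H)$, each distribution moves by at most $\delta T\leq C\delta Dnm\Lambda^6$. If the constant $c$ in the theorem is small enough, this is at most $1/(480HL)$. Proposition~\ref{prop:sweep} then applies, with $P$ equal to the snapshot at the start of the run. Conditionally on the past, each such run ends the round with probability at least $3/4$.

Stage $j^*+i$ contains $2^i$ such runs. The total length of the stages up to and including it is at most $C2^iDnm(i+\Lambda)^7\leq C'4^iDnm\Lambda^7$. Given $y\geq1$, choose $i$ with $2^i\in[y,2y)$. We conclude that there is a number $G=C''Dnm\Lambda^7$ such that, conditionally on the past, a round lasts longer than $y^2G$ steps with probability at most $4^{-y}$.

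Consider the window $[t-W,t)$, where $t\geq W$. A round that starts $l\geq1$ steps before the window and intersects it has length greater than $l$. By a union bound over starting times, the probability that some round of length greater than $y^2G$ intersects the window is at most
\begin{equation}
\label{eq:window}
W4^{-y}+\sum_{l\geq1}4^{-\max(y,\sqrt{l/G})}\leq2^{-y}\Big(W+\sum_{l\geq1}2^{-\sqrt{l/G}}\Big)\leq(W+5G)2^{-y}.
\end{equation}
Outside this event, the window contains at least $W/(y^2G)-2$ complete rounds, and so at least that many uses of every pair.

Taking $W=\lceil3y^2G\rceil$ gives $\Prob(\age_t>4y^2G)\leq9y^2G2^{-y}$. This bound also holds for $t<W$, since $\age_t\leq t+1$. Integrating it gives $\EE[\age_t]\leq CG\log^2G\leq CDnm\Lambda^9$.

We now bound the error. Fix $W\leq1/\eps$, a pair $x$, a state $s'$ and a count $i\leq W$. Over the first $i$ uses of $x$ in the window, sum the differences between the indicator of a transition to $s'$ and its conditional probability. By the Azuma--Hoeffding inequality, this sum exceeds $\sqrt{i\Gamma}$ in absolute value with probability at most $2e^{-2\Gamma}$. Each of the conditional probabilities is within $\eps W$ of its value at time $t$. There are at most $n^2m/\eps^2$ choices of $(W,x,s',i)$. Hence, with probability at least $1-\eps$, the error of the empirical distribution is at most \eqref{eq:score} for every pair and every window.

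If $c$ is small enough, then $G\leq1/\eps$. Let $y=\log_2(6/\eps^2)$, $G'=y^2G$ and $\eta=(\eps G'\Gamma)^{1/3}$. If $\eta\geq1/4$, then trivially $\err_t\leq4\eta$. Otherwise, $W=\lceil\eta/\eps\rceil$ lies in $[16G',1/\eps]$. By \eqref{eq:window}, with probability at least $1-\eps$ every pair has $N^W\geq W/(2G')$, and then \eqref{eq:score} is at most $2\eta+\sqrt2\eta$. In both cases, $\EE[\err_t]\leq4\eta+2\eps$. The claim follows from $G'\Gamma\leq CDnm\log^{10}(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $w$ be the largest power of two with $2w+1\leq n$, so that $w\geq n/4$. Let $p=4/D$. The states are two gates $g_0$, $g_1$ and the nodes of a complete binary tree with $w$ leaves. At a gate, every action leads to the root with probability $p$. Otherwise, action $1$ leads to $g_1$ and the other actions lead to $g_0$. At an inner node, action $1$ leads to the left child and the other actions to the right child. Each of the $wm$ pairs $x$ at the leaves leads to $g_1$ with probability $1/2+b_t(x)$, and otherwise to $g_0$.

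All snapshots have diameter at most $D/4+C\log n\leq D$. In any $W$ consecutive steps, every visit to a leaf except possibly the first is preceded by its own jump to the root. The expected number of such visits is thus at most $1+pW$, under any policy and given any past.

Take $b\equiv0$ and $W=\lfloor wm/(4p)\rfloor$. For $t\geq W$, Markov's inequality gives $\Prob(\age_t\leq W)\leq(1+pW)/(wm)\leq1/2$. This proves the first claim.

For the second claim, let $W=\lfloor(Dnm/\eps^2)^{1/3}/6\rfloor$ and $\eta=\eps W$. Then $\eta\leq1/6$ and $pW\geq1$. Divide time into blocks of length $2W$, and treat the blocks independently. With probability $1/2$, let $b\equiv0$ on the block. Otherwise, choose a uniformly random leaf pair $x$, and let $b_t(x)$ rise linearly from $0$ to $\eta$ at the midpoint of the block and then return to $0$.

Condition on everything before a block. Let $\Prob_0$ and $\Prob_x$ be the laws of the agent's observations and estimate at the midpoint in these two cases. The Kullback--Leibler divergence from a Bernoulli distribution with mean $1/2$ to one with mean in $[1/2,1/2+\eta]$ is at most $3\eta^2$. By the chain rule,
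\[
\frac1{wm}\sum_x\mathrm{KL}(\Prob_0\,\|\,\Prob_x)\leq\frac{3\eta^2(1+pW)}{wm}\leq\frac{96\,\eps^2W^3}{Dnm}\leq\frac12 .
\]
By Pinsker's and Jensen's inequalities, the total variation distance between $\Prob_0$ and $\Prob_x$ is at most $1/2$ on average over $x$. At the midpoint the two models differ by $\eta$ in an entry of $x$, so the errors of any estimate against them sum to at least $\eta$. The expected error at every midpoint is therefore at least $\eta/4$. The reverse Fatou lemma gives $\Err\geq\eta/4\geq c(\eps Dnm)^{1/3}$.
\end{proof}

The proof of Theorem~\ref{thm:hard} uses the following fact about guessing. Consider independent keys, each uniform over $q$ values, about which one adaptively asks queries of the form ``does this key equal $a$?'' Call a key \emph{exposed} once a query about it has been answered positively, or at least $q/2$ distinct queries about it have been asked. Given all earlier answers, a query about an unexposed key is answered positively with probability at most $2/q$.

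\begin{lemma}
\label{lem:keys}
Let $\cK$ be a fixed set of keys, let $\nu>0$, and let $N\leq\nu q/24$. The probability that the first $N$ distinct queries about $\cK$ expose at least $\nu$ of its keys is at most $2^{-\nu/2}$.
\end{lemma}

\begin{proof}
At most $2N/q\leq\nu/2$ keys receive $q/2$ or more of these queries. To expose $\nu$ keys, at least $r=\lceil\nu/2\rceil$ queries about unexposed keys must therefore be answered positively. The probability of this is at most
\[
\binom Nr\Big(\frac2q\Big)^r\leq\Big(\frac{2eN}{qr}\Big)^r\leq\Big(\frac e6\Big)^r\leq2^{-\nu/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Assume first that $m\geq1024$. We have $k\leq C\Lambda$. If the constant in the hypothesis $\mu\geq C\Lambda$ is large enough, then $w\geq2$, $kw\geq n/16$, $p\leq1/18$ and $\tau\geq N_0\geq kw$. The number of states is at most $2(k+1)w+\ell+1\leq n$.

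\medskip\noindent\emph{Step 1: properties (a) and (b).}
The value $\kappa_t(s,a)$ changes by at most $1/\tau_s$ per step. At the barrier, each transition probability thus changes by at most $p/(w\tau)$, and each distribution by at most $p/\tau$ in total variation. By \eqref{eq:params},
\[
\frac p\tau\leq\frac{Cp^2}{kwq}\leq\frac{Ck^2}{D^2nm},\qquad
\frac p{w\tau}\leq\frac{Ck^3}{D^2n^2m}.
\]
At the lock and the goal, both rates are at most $1/\tau'=\eps_c$. All other transitions are time-invariant.

From any state, the agent can go home, descend the first tree, and then use current keys. It reaches $Y_j$ in expected time at most $1+\log_2w+k/p=1+\log_2w+D/8$. A gamble then leads to $\rho_{j+1}$ with probability $1/2$, and the agent can repeat the whole procedure if it loses. Every node of every tree is therefore reachable in expected time at most $4+3\log_2w+D/4\leq D$. Every state of the chain is reachable in expected time at most $2+\log_2w+D/8+\ell\leq D$. This proves (a).

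A trial with the current key succeeds at every time. The same bounds thus hold in the TVMDP itself for an agent who is told the current snapshot. Such an agent can alternate between trips to $z^*$ of expected length at most $D$ and stays at $z^*$ of expected length $D$. The law of large numbers gives (b).

\medskip\noindent\emph{Step 2: few keys of the barrier are exposed.}
Fix an agent. At every time step, toss an independent coin with probability $p$ of heads, and let an ordinary action at the barrier cause a trial exactly when the coin shows heads. We regard a trial of action $a$ at state $s$ as three queries, which ask whether each active key of $s$ equals $a$.

We add the coins, the answers and the outcomes of trials to the history. The answers determine $\kappa_t(s,a)$, so this extended history depends on the keys only through the answers. We are thus in the setting of Lemma~\ref{lem:keys}.

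Fix an index $i$. The $kw$ barrier keys with this index are active for $3\tau$ steps. The expected number of heads during these steps is at most $3p\tau\leq N_0/6$. By the Chernoff bound, there are more than $N_0$ heads with probability at most $(e/6)^{N_0}\leq2^{-N_0}$. Each trial asks at most one query about these keys. By Lemma~\ref{lem:keys} with $\nu=kw/12$, the probability that $kw/12$ or more of them are ever exposed is at most
\[
2^{-N_0}+2^{-kw/24}\leq2\cdot2^{-n/384}.
\]
Call a time \emph{safe} if at most $kw/4$ barrier states have an exposed active key at that time. As three indices are active, any given time is unsafe with probability at most $6\cdot2^{-n/384}$.

\medskip\noindent\emph{Step 3: the barrier is rarely crossed.}
A \emph{setback} is a move home, a lost gamble, a failed trial, or a departure from $z^*$. Every setback places the agent in the first tree. Setbacks divide the run into \emph{attempts}, and an attempt \emph{crosses} if it reaches tree $k+1$. We claim that an attempt that begins at a safe time crosses with conditional probability at most $1/(8\tau')$.

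Call a barrier state \emph{weak} if it has an exposed active key when the attempt begins. Let $\alpha_j$ be the fraction of weak states in $Y_j$, so that $\sum_j\alpha_j\leq k/4$. An attempt visits at most one state of each $Y_j$, and asks no queries there until the step at which it leaves. If that state is not weak, none of its active keys is exposed before that step. Indeed, no queries about the state have been asked since the attempt began, and keys that became active in the meantime have never been queried. The agent therefore advances from such a state with conditional probability at most $1/2$ if it gambles, and at most $6/q\leq1/2$ if it leaves by a trial.

Let $j\leq k$ be even, and condition on the history until the attempt reaches tree $j-1$. If the agent leaves $Y_{j-1}$ by a gamble, it reaches tree $j+1$ with probability at most $1/2$. If it leaves by a successful trial, it lands uniformly in $Y_j$, and so reaches tree $j+1$ with probability at most $\alpha_j+(1-\alpha_j)/2$. In either case the probability is at most $(1+\alpha_j)/2$. The mean of $\alpha_j$ over the $k/2$ even indices is at most $1/2$. By the inequality of arithmetic and geometric means, the probability of crossing is at most
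\[
\prod_{j\text{ even}}\frac{1+\alpha_j}2\leq\Big(\frac34\Big)^{k/2}\leq\frac1{8\tau'} .
\]

\medskip\noindent\emph{Step 4: property (c).}
Fix a time $u$. Let $O_u$ be the event that the action at time $u$ moves the agent from $z_\ell$ to $z^*$. Let $i=\lfloor u/\tau'\rfloor$, and let $\cK$ be the set of lock keys with indices $i-2,\ldots,i+1$. On $O_u$, the agent makes a successful trial at every lock state during the $\ell\leq\tau'$ steps that end with step $u$. A success requires a positive answer. Hence at least $\ell$ keys of $\cK$ are exposed after step $u$.

All queries about $\cK$ until then are asked in the interval $I=[\max(0,(i-3)\tau'),u]$, which has at most $4\tau'$ steps. Let $X$ be the number of attempts that begin at a safe time in $I$ and cross. At most $4\tau'$ attempts begin in $I$, so Step 3 and a union bound give
\[
\Prob(X\geq\ell)\leq\binom{4\tau'}{\ell}(8\tau')^{-\ell}\leq2^{-\ell}.
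\]

Suppose that all times in $I$ are safe and $X<\ell$. Counting an attempt that may be in progress when $I$ begins, at most $\ell$ attempts visit the lock during $I$. At most $\ell$ trials in the lock thus fail during $I$. Only keys with indices $i-4,\ldots,i+1$ are active during $I$, so the successful trials involve at most $6\ell$ distinct pairs. In total, at most $7\ell$ distinct pairs are tried in the lock, and they generate at most $28\ell\leq\ell q/24$ distinct queries about $\cK$.

The event $O_u$ therefore implies that some time in $I$ is unsafe, or that $X\geq\ell$, or that the first $28\ell$ distinct queries about $\cK$ expose $\ell$ keys. By Lemma~\ref{lem:keys},
\[
\Prob(O_u)\leq24\tau'2^{-n/384}+2^{-\ell}+2^{-\ell/2}.
\]
Every action leaves $z^*$ with probability at least $1/D$. Hence
\[
\Prob(s_t=z^*)\leq\sum_{u<t}\Prob(O_u)(1-1/D)^{t-u-1}\leq D\sup_u\Prob(O_u).
\]
Since $D\tau'\leq2^{3\Lambda}$ and $\mu\geq C\Lambda$, the last expression is at most $2^{-c\mu}$.

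\medskip\noindent\emph{Step 5: property (d).}
Let $i=\lfloor t/\tau'\rfloor$. The value $\xi_t$ is determined by the bits placed at $i\tau'$ and $(i+1)\tau'$, and these bits do not affect $\xi$ at times before $(i-1)\tau'$. Run a copy of the process with the same randomness, but with $\xi$ replaced by $0$ from time $\max(0,(i-1)\tau')$ onwards.

The estimate of $\xi_t$ produced in the copy is independent of $\xi_t$. Since $\xi_t$ equals each of $0$ and $1$ with probability at least $1/4$, this estimate has expected error at least $1/4$. It coincides with the actual estimate unless the agent visits $z^*$ in the $2\tau'$ steps before $t$. By (c), this has probability at most $2\tau'2^{-c\mu}\leq1/20$. Thus $\EE[\err_t]\geq1/4-1/20=1/5$.

\medskip\noindent\emph{Step 6: fewer actions.}
If $2\leq m<1024$, apply the construction with $\lfloor n/1023\rfloor$ states, $1024$ actions and diameter $D_0=\lfloor D/10\rfloor-2$. Replace every state by a binary decision tree with $1023$ nodes, in which the agent spells out an original action by ten binary choices. When made at time $t$, the tenth choice leads to the root of the tree of a state drawn according to the original snapshot at time $\lfloor t/10\rfloor$. The goal states are the nodes that replace $z^*$.

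The new TVMDP has at most $n$ states and two actions. Its diameter is at most $10D_0+20\leq D$, and its rates of change are no larger than those of the original. Every agent for it simulates an agent for the original TVMDP at one tenth of the speed, and conversely. The quantities $\eps_c$, $\Lambda$ and $\mu$ change only by constant factors, so properties (a)--(d) carry over.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Divide time into blocks of length $B=2D+1$. In each block, let the agent follow a fresh, uniformly random map from $S$ to $A$.

Fix a pair $x=(s,a)$ and a block. Let $\pi$ take action $a$ at $s$, and elsewhere minimize the expected time to reach $s$ in the snapshot at the start of the block. By Markov's inequality, in that snapshot $\pi$ uses $x$ within $B$ steps with probability at least $1/2$. The laws of the trajectory in the snapshot and in the TVMDP differ in total variation by at most $\sum_{j<B}jn\eps/2\leq B^2n\eps/4\leq1/4$.

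The random map agrees with $\pi$ on all states of any given trajectory of $B$ steps with probability at least $m^{-\min(n,B)}\geq m^{-3\mu}$. Given any past, the agent thus uses $x$ during the block with probability at least $m^{-3\mu}/4$. The expected time since the last use of $x$ is therefore at most $B(1+4m^{3\mu})$. Summing over all pairs gives $\EE[\age_t]\leq nmB(1+4m^{3\mu})\leq m^{C\mu}$, where the last inequality uses $\mu\geq\Lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Avin et~al.(2008)]{AKL08}
C.~Avin, M.~Kouck\'y, and Z.~Lotker. How to explore a fast-changing world. In \emph{ICALP}, 2008.

\bibitem[Barto et~al.(1995)]{BBS95}
A.~G. Barto, S.~J. Bradtke, and S.~P. Singh. Learning to act using real-time dynamic programming. \emph{Artificial Intelligence}, 72, 1995.

\bibitem[Cheung et~al.(2020)]{CSZ20}
W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. In \emph{ICML}, 2020.

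\bibitem[Gajane et~al.(2019)]{GOAS19}
P.~Gajane, R.~Ortner, P.~Auer, and C.~Szepesv\'ari. Autonomous exploration for navigating in non-stationary CMPs. arXiv:1910.08446, 2019.

\bibitem[Gu et~al.(2026)]{GMJ26}
X.~Gu, U.~Mitra, and T.~Javidi. $\kappa$-Explorer: Minimax active model estimation in MDPs. arXiv:2602.20404, 2026.

\bibitem[Jaksch et~al.(2010)]{JOA10}
T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Koenig and Simmons(1996)]{KS96}
S.~Koenig and R.~G. Simmons. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. \emph{Machine Learning}, 22, 1996.

\bibitem[Kolter and Ng(2009)]{KN09}
J.~Z. Kolter and A.~Y. Ng. Near-Bayesian exploration in polynomial time. In \emph{ICML}, 2009.

\bibitem[Korf(1990)]{Korf90}
R.~E. Korf. Real-time heuristic search. \emph{Artificial Intelligence}, 42, 1990.

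\bibitem[Lee and Oh(2025)]{LO25}
H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025.

\bibitem[Luby et~al.(1993)]{LSZ93}
M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 47, 1993.

\bibitem[Mao et~al.(2021)]{Mao21}
W.~Mao, K.~Zhang, R.~Zhu, D.~Simchi-Levi, and T.~Ba\c{s}ar. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. In \emph{ICML}, 2021.

\bibitem[Mazzetto and Upfal(2023)]{MU23}
A.~Mazzetto and E.~Upfal. Nonparametric density estimation under distribution drift. In \emph{ICML}, 2023.

\bibitem[Ornik and Topcu(2021)]{OT21}
M.~Ornik and U.~Topcu. Learning and planning for time-varying MDPs using maximum likelihood estimation. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Ortner et~al.(2019)]{OGA19}
R.~Ortner, P.~Gajane, and P.~Auer. Variational regret bounds for reinforcement learning. In \emph{UAI}, 2019.

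\bibitem[Sidford et~al.(2018)]{SWWY18}
A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In \emph{SODA}, 2018.

\bibitem[Tarbouriech and Lazaric(2019)]{TL19}
J.~Tarbouriech and A.~Lazaric. Active exploration in Markov decision processes. In \emph{AISTATS}, 2019.

\bibitem[Tarbouriech et~al.(2021)]{TPVL21}
J.~Tarbouriech, M.~Pirotta, M.~Valko, and A.~Lazaric. A provably efficient sample collection strategy for reinforcement learning. In \emph{NeurIPS}, 2021.

\bibitem[Tian et~al.(2021)]{Tian21}
Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown Markov games. In \emph{ICML}, 2021.

\bibitem[Wang et~al.(2026)]{Wang26}
Y.~Wang, K.~Ji, M.~Shi, and S.~Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.

\bibitem[Wei and Luo(2021)]{WL21}
C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In \emph{COLT}, 2021.

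\bibitem[Zamir et~al.(2026)]{ZZC26}
G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

\bibitem[Zhang et~al.(2024)]{ZCLD24}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024.

\end{thebibliography}

\end{document}
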